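# Last-Iterate Primal-Dual Guarantees for Randomized Coordinate Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized coordinate methods are monitored through the duality gap of their current iterate. Without strong convexity, however, the $O(1/T)$ guarantees for this gap concern an averaged or randomly chosen iterate. The known worst-case bound for the last iterate is $O(1/\sqrt T)$. We study proximal block-coordinate descent with $n$ uniformly sampled blocks, a smooth convex part, and a separable convex regularizer with bounded domain. If the smooth part is quadratic, we show that after logarithmically many epochs, plus $O(\log^2 n)$ more, the expected gap of the last iterate matches the averaged rate up to a factor $O(\log n)$. In particular, unmodified stochastic dual coordinate ascent (SDCA) with Lipschitz losses and regularization $\lambda$ has last-iterate gap $O(\log n/(\lambda T))$. For a general smooth part, a random iterate from the final epoch attains the averaged rate. The last iterate itself can then be worse by a power of $n$.

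## 1 Introduction

Coordinate methods are standard solvers for support vector machines and sparse regression. One reason is that every iterate comes with a computable certificate, the duality gap. Rates for this certificate are known for SDCA [15], for general primal-dual schemes [5, 17], and for the approximate composite minimization framework of Karimireddy, Stich and Jaggi [9].

When the objective being minimized is not strongly convex, as for the SVM dual, these analyses give their $O(1/T)$ rate for an average of a constant fraction of all iterates, or for a random one among them. For the last iterate the same arguments give $O(1/\sqrt T)$ [9, Appendix B.2]. For SDCA this is the difference between $1/(\lambda\epsilon)$ and $1/(\lambda\epsilon)^2$ iterations. Yet the last iterate is the one that implementations usually return.

In this work we determine how much averaging is needed. The answer depends on whether the smooth part $f$ of the objective is quadratic (Table 1).

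**Table 1:** Expected duality gap after $T$ steps on $n$ blocks, for a domain of diameter $D$. Constants are omitted. The new upper bounds hold after the initial periods given in Theorem 3.

| Smooth part | Output | Gap | Source |
|---|---|---|---|
| general | random iterate of the second half | $\le nD^2/T$ | cf. [5, 9, 15] |
| general | last iterate | $\le nD^2/\sqrt T$ | cf. [9, 15] |
| general | random iterate of the last $n$ | $\le nD^2/T$ | Thm 3(a) |
| general | last iterate | $\le \sqrt n\cdot nD^2/T$ | Thm 3(b) |
| quadratic | last iterate | $\le \log n\cdot nD^2/T$ | Thm 3(c) |
| general, worst case | last iterate | $\ge n^{c}\cdot nD^2/T$ for some $T$ | Thm 4 |

**Paper outline and contributions.** Section 2 describes the setting and the obstacle to last-iterate bounds, and Section 3 states the method. Section 4 contains the two main estimates. The expected progress per epoch is monotone up to a constant, and for quadratic $f$ it cannot concentrate on a few steps within an epoch. Section 5 converts these estimates into primal-dual guarantees. Section 6 shows that the second estimate fails for non-quadratic $f$, and Section 7 concludes. Proofs are in the appendix.

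## 2 Setup and Motivation

We consider

$$\min_x\Big[F(x)\overset{\rm def}{=}f(x)+g(x)\Big],\qquad g(x)=\sum_{i=1}^n g_i(x^i),\tag{1}$$

where $x=(x^1,\dots,x^n)$ consists of $n$ finite-dimensional blocks. The function $f$ is convex and differentiable, and each $g_i$ is proper, closed and convex. We assume that a minimizer $x^\star$ exists and write $F^\star=F(x^\star)$. The duality gap is

$$\mathrm{Gap}(x)\overset{\rm def}{=}\sup_y\big[\langle\nabla f(x),x-y\rangle+g(x)-g(y)\big]\ \ge\ F(x)-F^\star .$$

If $f(x)=\psi(Ax)$, this is the Fenchel gap between $x$ and the dual point $\nabla\psi(Ax)$, as used in [5, 9, 15].

### 2.1 Why averaging appears

The gap at an iterate is controlled by the expected progress of the next step. Progress telescopes, so it is small at most times. To treat a prescribed time $T$, one must exclude a burst of progress at that time.

For gradient flow this is easy, because the objective is a convex function of time [2]. The expected objective of coordinate descent need not be convex in time, even for quadratics. Its progress can increase, since each random step disturbs the other coordinates.

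### 2.2 A solution: two time scales

Over many epochs, we show that the expected objective is almost convex, with errors that are summable over scales. Within one epoch, we couple the method with copies of itself shifted by $1,2,4,\dots$ steps. Only the second argument needs $f$ to be quadratic.

**Related literature.** A square-root conversion from dual to primal accuracy for SVMs appears in [8]. Faster last-iterate rates are known under strong convexity or additional conditions on the data [15], and under error bounds [18]. Their constants are not controlled by $n$ and $D$.

For stochastic gradient descent on non-smooth problems with standard step sizes, the last iterate loses a logarithmic factor [7, 16]. Recent work treats the smooth interpolation regime, including random projections and the Kaczmarz method [1, 6, 14], and [14] obtains near-optimal rates there. For quadratic $f$ and $g=0$, exact coordinate minimization is a Kaczmarz iteration, so we claim no novelty for that case. With a regularizer, each step also depends on the stored value of the sampled block, and we make no interpolation assumption.

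Three known ideas enter our upper bounds. Lemma 1(ii) is the standard inequality behind the rates in [10, 11]. The coupling is a stochastic analogue of the monotonicity of fixed-point residuals [4]. The last step of Theorem 2 uses the suffix-averaging device of [16].

### 2.3 Notation and Definitions

**Definition 1** (block smoothness). *The function $f$ is block smooth with matrices $B_i\succ0$ if, for all $x$ and all $d$ supported on block $i$,*
$$f(x+d)\le f(x)+\langle\nabla_i f(x),d\rangle+\tfrac12 d^\top B_i d .$$

We assume this throughout and use the norm $\|x\|^2=\sum_i (x^i)^\top B_ix^i$. As in [9], $f$ is *$M$-smooth* if the same bound holds for every $d$, with the full gradient and a fixed matrix $M$. In that case any positive definite $B_i\succcurlyeq M_{ii}$ is admissible.

An *epoch* is $n$ steps. We write $\log$ for the base-2 logarithm and $\ln_+=\max(\ln,0)$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

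## 3 Randomized Coordinate Updates

The model for block $i$ at $x\in\operatorname{dom}g$ is

$$m^i(d;x)\overset{\rm def}{=}\langle\nabla_if(x),d\rangle+\tfrac12d^\top B_id+g_i(x^i+d)-g_i(x^i).$$

Let $r^i(x)$ be its minimizer and $-\delta^i(x)$ its minimum. We call $r(x)=(r^i(x))_i$ the *residual* and $\delta(x)=\sum_i\delta^i(x)$ the *model decrease*.

> **Algorithm 1: Randomized block-coordinate descent**
>
> **Input:** $x_0\in\operatorname{dom}g$
>
> **for** $t=0,1,\dots$ **do**
> - Draw $i\in[n]$ uniformly, independently of the past.
> - Obtain $x_{t+1}$ by adding $r^i(x_t)$ to block $i$ of $x_t$.

If $f$ is quadratic and the $B_i$ are the diagonal blocks of its Hessian, each step minimizes $F$ exactly over one block. To permit restarting the analysis, we allow $x_0$ to be random with finitely many values. Define

$$u_t=\mathbb E F(x_t),\quad \delta_t=\mathbb E\,\delta(x_t),\quad \rho_t=\mathbb E\|r(x_t)\|^2,\quad \mathcal E=u_0-F^\star+\tfrac12\mathbb E\|x_0-x^\star\|^2 .$$

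**Lemma 1.** *Let $x,y\in\operatorname{dom}g$, and let $x^+$ be the result of one step from $x$.*

(i) $F(x)-\mathbb EF(x^+)\ge\delta(x)/n$ *and* $\delta(x)\ge\frac12\|r(x)\|^2$.

(ii) $\mathbb E\big[F(x^+)+\frac12\|x^+-y\|^2\big]\le F(x)+\frac12\|x-y\|^2-\frac1n\big(F(x)-F(y)\big)$.

(iii) *If $\operatorname{dom}g$ has diameter at most $D$, then* $\mathrm{Gap}(x)\le\delta(x)+D\|r(x)\|$ *and* $\delta(x)\ge F(x)-F^\star-D^2/2$.

## 4 Convergence Analysis

The results of this section do not need a bounded domain. The first says that an epoch cannot make much more progress than the average over any run of epochs ending with it.

**Theorem 1.** *Let $f$ be convex and block smooth. For all integers $t\ge0$ and $0\le j\le t/n$,*
$$u_t-u_{t+n}\le C\,\frac{u_{t-jn}-u_{t+n}}{j+1}.$$
*Consequently,*
$$u_t-u_{t+n}\le C\,\mathcal E\Big(\frac{n}{t+n}\Big)^2 .\tag{2}$$

The second passes from an epoch to a single step.

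**Theorem 2.** *Let $f$ be a block smooth convex quadratic. For every $T\ge2n$,*
$$\rho_T\le C\log^2(2n)\,\mathcal E\,\frac{n^2}{T^2},\qquad \delta_T\le C\log^3(2n)\,\mathcal E\,\frac{n^2}{T^2}.$$

The proof rests on the following regularity of the residual in time.

**Lemma 2** (time shifts). *Let $f$ be as in Theorem 2, let $t\ge n$, and let $1\le h\le n$. Then*
$$\frac1h\sum_{v=t}^{t+h-1}\big(\sqrt{\rho_{v+h}}-\sqrt{\rho_v}\big)^2\le 56e^4\,(u_{t-n}-u_{t+n}).$$

The right side does not depend on $h$. Each dyadic scale between one step and one epoch therefore adds the same amount to the bound on $\sqrt{\rho_t}$.

## 5 Primal-Dual Guarantees

Suppose that $\operatorname{dom}g$ has diameter at most $D>0$ and that $x_0$ is deterministic. As in [15], there is an initial period, of length

$$t_0=\Big\lceil n\ln_+\frac{F(x_0)-F^\star}{D^2}\Big\rceil .$$

**Theorem 3.** *Let $f$ be convex and block smooth.*

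(a) *If $T\ge2t_0+2n$ and $\tau$ is independent and uniform on $\{T-n+1,\dots,T\}$, then* $\mathbb E\,\mathrm{Gap}(x_\tau)\le CnD^2/T$.

(b) *If $T\ge 2t_0+n^{3/2}$, then* $\mathbb E\,\mathrm{Gap}(x_T)\le Cn^{3/2}D^2/T$.

(c) *If $f$ is quadratic and $T\ge2t_0+4n\log^2(2n)$, then*
$$\mathbb E\,\mathrm{Gap}(x_T)\le C\log(2n)\,\frac{nD^2}{T}.$$

The main application is the primal-dual pair

$$\mathcal P(w)=\frac1n\sum_{i}\phi_i(a_i^\top w)+\frac\lambda2\|w\|_2^2,\qquad \mathcal D(\alpha)=-\frac1n\sum_i\phi_i^*(-\alpha_i)-\frac\lambda2\|w(\alpha)\|_2^2,$$

where $w(\alpha)=\frac1{\lambda n}\sum_i\alpha_ia_i$. SDCA starts at $\alpha=0$ and maximizes $\mathcal D$ exactly along a uniformly random coordinate at each step.

**Corollary 1** (last iterate of SDCA). *Let each $\phi_i\ge0$ be convex and $G$-Lipschitz with $\phi_i(0)\le1$, and let $0<\|a_i\|_2\le1$. For every*
$$T\ge2\Big\lceil n\ln_+\frac{\lambda n}{4G^2}\Big\rceil+4n\log^2(2n),$$
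*the $T$-th iterate satisfies*
$$\mathbb E\big[\mathcal P(w(\alpha_T))-\mathcal D(\alpha_T)\big]\le C\,\frac{G^2\log(2n)}{\lambda T}.$$

**Remark 1** (sharpness). Part (c) is tight up to the logarithm. For even $n$ and $T\ge n$, take $n/2$ independent copies of $\frac12(a-b)^2-\gamma(a+b)$ on $[0,1]^2$, with $\gamma=n/(4T)$, $B_i=1$ and $x_0=0$. A step in a pair raises $\max(a,b)$ by at most $\gamma$, so $\mathbb E\max(a,b)\le\frac12$ at time $T$. Each pair then has expected suboptimality at least $\gamma$. Since $D^2=n$, we get $\mathbb E\,\mathrm{Gap}(x_T)\ge nD^2/(8T)$.

**Remark 2** (parallel updates). Suppose each step updates a random set $S$ that contains every block with probability $1/N$, where $N$ is an integer. Assume the expected separable overapproximation of [13],
$$\mathbb Ef(x+d_S)\le f(x)+\tfrac1N\big(\langle\nabla f(x),d\rangle+\tfrac12\|d\|^2\big).$$
Then Lemma 1 holds with $N$ in place of $n$. So do Theorem 1 and Theorem 3(a,b), whose proofs use only that lemma and convexity.

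**Remark 3** (Lasso). Theorem 2 applies to the Lasso directly. Theorem 3(c) applies to the gap obtained by restricting the variables to a box containing the initial level set, as in [5]. The restriction does not change the iterates.

## 6 A Lower Bound for Non-Quadratic Objectives

Theorem 3(c) does not extend to $M$-smooth functions, even with the logarithm replaced by any power of it.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for infinitely many $n$, there exist a convex $M$-smooth $f:\mathbb R^n\to\mathbb R$, a box of diameter $D$ with indicator $g$, a point $x_0$ with $F(x_0)-F^\star\le D^2$, and a time $T\ge n^{1+c}$ with the following property. Algorithm 1, with scalar blocks and $B_i=M_{ii}$, satisfies*
$$\mathbb E\,\mathrm{Gap}(x_T)\ge n^{c}\,\frac{nD^2}{T}.$$
*The function $f$ is a quadratic plus a smooth convex function of $O(\log n)$ linear forms.*

The idea is that coordinates resting at a bound react to sampling noise in one direction only. This increases the mean gradient on a group of coordinates by a constant factor. The non-quadratic term then transfers that gradient, with little loss, to a fresh group on a shorter time scale. The cycle repeats $\Theta(\log n)$ times within one epoch and ends at a predictable time.

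## 7 Concluding Remarks

For SDCA, and for randomized coordinate descent on any convex quadratic with a separable regularizer of bounded domain, averaging improves the worst-case expected gap by at most $O(\log n)$ after the initial period. For general smooth objectives the last iterate can lose a power of $n$, and randomizing the output over one epoch removes the loss.

We do not know whether the logarithm in Theorem 3(c) is necessary. The worst-case exponent for non-quadratic $f$ remains between $c$ and $1/2$. Our results concern exact block steps and independent sampling. They do not cover cyclic orders or the arbitrary approximate solvers allowed in [9].

## A Proofs of the Upper Bounds

A linear change of variables in each block lets us assume $B_i=I$. All random variables take finitely many values.

### A.1 One step

**Proof of Lemma 1.** Each model is 1-strongly convex, so
$$m^i(d;x)\ge-\delta^i(x)+\tfrac12\|d-r^i(x)\|^2 .\tag{3}$$
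If block $i$ is drawn, block smoothness gives $F(x^+)\le F(x)-\delta^i(x)$. Together with (3) at $d=0$, this proves (i).

Taking $d=y^i-x^i$ in (3) instead gives
$$F(x^+)+\tfrac12\|x^+-y\|^2\le F(x)+\tfrac12\|x-y\|^2+\langle\nabla_if(x),y^i-x^i\rangle+g_i(y^i)-g_i(x^i).$$
Averaging over $i$ and using convexity of $f$ proves (ii).

Summing (3) over $i$ with $d=y^i-x^i$ gives
$$\langle\nabla f(x),x-y\rangle+g(x)-g(y)\le\delta(x)+\tfrac12\|y-x\|^2-\tfrac12\|y-x-r(x)\|^2 .$$
The right side is at most $\delta(x)+D\|r(x)\|$, and also at most $\delta(x)+D^2/2$. This proves (iii). ∎

By (i), the sequence $u_t$ is nonincreasing, and
$$\rho_t\le2\delta_t,\qquad \sum_{v=s}^{t-1}\delta_v\le n(u_s-u_t).\tag{4}$$
Summing (ii) with $y=x^\star$ gives the usual rate
$$u_t-F^\star\le\mathcal E\,n/(t+n).\tag{5}$$

### A.2 Progress per epoch

Fix $t_1\ge0$. Write $X_k=x_{t_1+kn}$, $U_k=\mathbb EF(X_k)$ and $a_k=U_k-U_{k+1}\ge0$.

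**Lemma 3.** *Let $\mu>0$ and $L\ge w\ge1$, and suppose $U_k-U_{k+L}\ge\mu L$. Then*
$$\sum_{i=0}^{w-1}\pi_i\,a_{k+i}\ge\Big(1-\frac7w\Big)\mu,\qquad\text{where }\ \pi_i=\frac{2(w+1-i)}{w(w+3)}\ \text{ and }\ \sum_i\pi_i=1 .$$

*Proof.* Put $d_j=U_k-U_{k+j}$ and $q_j=d_j+\sum_{i=1}^jd_i$. Let $y\in\operatorname{dom}g$ be a function of $X_k$. Sum Lemma 1(ii) over $j$ epochs, bounding each $u_v$ from below by the value at the end of its epoch. This gives
$$\tfrac12\mathbb E\|X_{k+j}-y\|^2+j\big(U_k-\mathbb EF(y)\big)\le\tfrac12\mathbb E\|X_k-y\|^2+q_j .\tag{6}$$
With $y=X_k$, we get $\frac12\mathbb E\|X_{k+l}-X_k\|^2\le q_l$ for every $l$.

Next take $j=w$ and $y=(1-\theta)X_k+\theta\,\mathbb E[X_{k+l}\mid X_k]$, with $\theta\in[0,1]$. By Jensen's inequality, $\mathbb EF(y)\le U_k-\theta d_l$ and $\frac12\mathbb E\|X_k-y\|^2\le\theta^2q_l$. Hence (6) yields
$$q_w\ge\theta w\,d_l-\theta^2q_l .\tag{7}$$

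We claim that $q_w\ge\mu(w^2/2-2w)$. We may assume $q_w\le\mu w^2/2$. Let $l$ be the smallest integer with $l\ge w$ and $d_l\ge\mu l$. Then
$$q_l\le q_w+\sum_{w<i<l}\mu i+2d_l\le\frac{\mu l^2}{2}+2d_l\le\frac{d_l^2}{2\mu}+2d_l .$$
Using $\theta=\mu w/d_l\le1$ in (7) gives
$$q_w\ge\mu w^2-\frac{\mu w^2}2-\frac{2\mu^2w^2}{d_l}\ge\mu\Big(\frac{w^2}2-2w\Big).$$
Finally, $q_w=\sum_{i<w}(w+1-i)a_{k+i}$. Divide by $w(w+3)/2$ and use $\frac{w-4}{w+3}\ge1-\frac7w$. ∎

**Proof of Theorem 1.** Take $t_1=t-jn$ and $K=j+1$. Define the nondecreasing function $A(\tau)=U_{K-\tau}-U_K$ for $1\le\tau\le K$. We must show that $A(K)/K\ge cA(1)$. This is immediate if $A(1)=0$ or $K<512$, so assume otherwise.

Let $w\ge8$, $\tau=w^3$ and $\tau'=(w+1)^3\le K$. For each integer $L\in[\tau+w,\tau']$, apply Lemma 3 with $k=K-L$ and $\mu=A(\tau)/\tau'$. All the terms $a_{k+i}$ that occur have indices in $[K-\tau',K-\tau-1]$. When we sum over $L$, each receives total weight at most 1. Since $\tau'-\tau\ge3w^2$,
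$$A(\tau')-A(\tau)\ge(\tau'-\tau-w)\Big(1-\frac7w\Big)\frac{A(\tau)}{\tau'}\ge\Big(1-\frac8w\Big)\beta A(\tau),$$
where $\beta=1-\tau/\tau'\le3/w$. Therefore
$$\frac{A(\tau')}{\tau'}\ge(1-\beta)\Big(1+\Big(1-\frac8w\Big)\beta\Big)\frac{A(\tau)}\tau\ge\Big(1-\frac{33}{w^2}\Big)\frac{A(\tau)}\tau .$$
The product $c_0=\prod_{w\ge8}(1-33/w^2)$ is positive. If $w^3\le K<(w+1)^3$, then
$$\frac{A(K)}K\ge\frac{A(w^3)}{2w^3}\ge\frac{c_0A(512)}{1024}\ge\frac{c_0A(1)}{1024}.$$

For (2), take $j=\lfloor t/(2n)\rfloor$. Then $t-jn\ge t/2$ and $j+1\ge(t+n)/(3n)$, and (5) completes the proof. ∎

### A.3 Within an epoch

**Lemma 4.** *Let $1\le h\le n$, $\Delta=x_{s+h}-x_s$, and $b=f(x_{s+h})-f(x_s)-\langle\nabla f(x_s),\Delta\rangle\ge0$. Then*
$$\mathbb E\|\Delta\|^2\le\frac4n\sum_{v=s}^{s+h-1}\rho_v,\qquad u_s-u_{s+h}+\mathbb Eb\le\frac hn\delta_s+\frac12\mathbb E\|\Delta\|^2 .$$

*Proof.* Given the past, step $v$ has mean $r(x_v)/n$ and second moment $\|r(x_v)\|^2/n$. The martingale part of $\Delta$ thus has second moment at most $\frac1n\sum\rho_v$. The sum of the conditional means has second moment at most $\frac h{n^2}\sum\rho_v$. This proves the first bound.

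Let $S$ be the set of blocks drawn in these $h$ steps. Then
$$F(x_{s+h})-F(x_s)-b=\sum_{i\in S}m^i(\Delta^i;x_s)-\tfrac12\|\Delta\|^2\ge-\sum_{i\in S}\delta^i(x_s)-\tfrac12\|\Delta\|^2 .$$
The second bound follows because $\delta^i\ge0$ and $\Pr(i\in S\mid x_s)\le h/n$. ∎

For the rest of this subsection, $f$ is quadratic with Hessian $H$. Thus $H\succcurlyeq0$ and $H_{ii}\preccurlyeq I$. Put $W(\Delta)=2\Delta^\top H\Delta+\|\Delta\|^2$.

**Lemma 5.** *Update $y$ and $y'$ using the same uniformly random block. Let $\Delta=y'-y$, and let $\Delta^+$ be their difference afterwards. Then*
$$\mathbb EW(\Delta^+)\le\Big(1+\frac2n\Big)W(\Delta)-\frac1{2n}\|r(y')-r(y)\|^2 .$$

*Proof.* Suppose block $i$ is drawn. Put $q=\Delta^i$, $p=(H\Delta)^i$ and $\xi=r^i(y)-r^i(y')$. The new block of $y$ is $\mathrm{prox}_{g_i}(y^i-\nabla_if(y))$, and likewise for $y'$. The two inputs of the proximal map differ by $q-p$, and the outputs differ by $q-\xi$. Firm nonexpansiveness gives $\langle\xi-p,q-\xi\rangle\ge0$, that is,
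$$\langle p,\xi\rangle\ge\|\xi\|^2+\langle p,q\rangle-\langle\xi,q\rangle .$$
Using $H_{ii}\preccurlyeq I$, we obtain
$$\begin{aligned}W(\Delta^+)-W(\Delta)&\le-4\langle p,\xi\rangle-2\langle\xi,q\rangle+3\|\xi\|^2\\&\le-\|\xi\|^2+2\langle\xi,q\rangle-4\langle p,q\rangle\\&\le-\tfrac12\|\xi\|^2+2\|q\|^2-4\langle p,q\rangle .\end{aligned}$$
Average over $i$. The terms $\langle p,q\rangle$ sum to $\Delta^\top H\Delta\ge0$, and the terms $\|q\|^2$ sum to at most $W(\Delta)$. ∎

**Proof of Lemma 2.** Put $a=u_{t-n}-u_{t+n}$. In Lemma 4 we now have $b=\frac12\Delta^\top H\Delta$. Hence
$$\mathbb EW(x_{s+h}-x_s)\le\frac{4h}n\delta_s+3\,\mathbb E\|x_{s+h}-x_s\|^2\le\frac1n\Big(4h\delta_s+24\sum_{v=s}^{s+h-1}\delta_v\Big).$$
By (4), the average of the right side over $s\in\{t-n,\dots,t-1\}$ is at most $28ha/n$. Fix an $s$ for which it is at most this value.

Start from $(y_0,y_0')=(x_s,x_{s+h})$ and drive both sequences with the same fresh random blocks. Then $y_j$ has the law of $x_{s+j}$, and $y'_j$ has the law of $x_{s+h+j}$. Summing Lemma 5 with weights $(1+2/n)^{-j-1}$ gives
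$$\sum_{j<2n}\mathbb E\|r(y_j')-r(y_j)\|^2\le2n\,e^4\cdot\frac{28ha}{n}=56e^4ha .$$
By the triangle inequality in $L^2$, the $j$-th term is at least $(\sqrt{\rho_{s+j+h}}-\sqrt{\rho_{s+j}})^2$. The indices $s+j$ include $t,\dots,t+h-1$. ∎

**Proof of Theorem 2.** Fix $t\ge n$, let $a$ be as above, and put $R_h=\frac1h\sum_{v=t}^{t+h-1}\sqrt{\rho_v}$. By Lemma 2 and Cauchy–Schwarz, for $h\le n$,
$$|R_{2h}-R_h|\le\tfrac12\sqrt{56e^4a}\le28\sqrt a .$$
If $h$ is the largest power of two not exceeding $n$, then (4) gives $R_h\le\sqrt{2na/h}\le2\sqrt a$. Telescoping over powers of two,
$$\sqrt{\rho_t}=R_1\le28\log(2n)\sqrt a .$$
By (2), $a\le C\mathcal En^2/t^2$. Since $T\ge2n$,
$$\bar\rho\overset{\rm def}{=}\max_{T-n<t\le T}\rho_t\le C\log^2(2n)\,\mathcal E\,n^2/T^2 .$$

For the model decrease, put $S_h=\frac1h\sum_{v=T+1-h}^T\delta_v$ for $h\le n$. Lemma 4 with $s=T+1-h$, together with (4), gives $S_h\le\delta_{T+1-h}+2\bar\rho$. Substituting $\delta_{T+1-h}=hS_h-(h-1)S_{h-1}$ yields $S_{h-1}\le S_h+2\bar\rho/(h-1)$ for $h\ge2$. Thus
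$$\delta_T=S_1\le S_n+2(1+\ln n)\bar\rho .$$
Finally, $S_n\le u_{T+1-n}-u_{T+1}\le C\mathcal En^2/T^2$. ∎

### A.4 Duality gaps

**Proof of Theorem 3.** By Lemma 1(i) and (iii),
$$u_{t+1}-F^\star-D^2/2\le(1-1/n)\,(u_t-F^\star-D^2/2).$$
Hence $u_{t_0}-F^\star\le\frac32D^2$. Restart the analysis at $x_{t_0}$. Then $\mathcal E\le2D^2$, and $T-t_0\ge T/2$ steps remain. By Lemma 1(iii),
$$\mathbb E\,\mathrm{Gap}(x_t)\le\delta_t+D\sqrt{\rho_t}.$$

For (a), inequalities (2) and (4) bound the averages of $\delta_t$ and $\rho_t$ over the last $n$ times by $CD^2n^2/T^2$. For (b), they bound $\delta_T$ and $\rho_T$ by $CD^2n^3/T^2$. For (c), Theorem 2 gives
$$\mathbb E\,\mathrm{Gap}(x_T)\le CD^2\Big(\frac{n^2\log^3(2n)}{T^2}+\frac{n\log(2n)}T\Big).$$
In each case, the condition on $T$ lets the term in $1/T$ absorb the term in $1/T^2$. ∎

**Proof of Corollary 1.** Take $f(\alpha)=\frac\lambda2\|w(\alpha)\|_2^2$, $g_i(\alpha_i)=\phi_i^*(-\alpha_i)/n$ and $B_i=\|a_i\|_2^2/(\lambda n^2)$. Then $F=-\mathcal D$, Algorithm 1 is SDCA, and $\mathrm{Gap}(\alpha)=\mathcal P(w(\alpha))-\mathcal D(\alpha)$. Since $\operatorname{dom}g_i\subseteq[-G,G]$, we may take $D^2=4G^2/(\lambda n)$. Also $F(0)-F^\star\le\mathcal P(0)-\mathcal D(0)\le1$. Apply Theorem 3(c). ∎

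## B Proof of Theorem 4

We construct a planar function, build the instance from scaled copies of it, and solve the mean dynamics. We then show that the algorithm follows these dynamics, by a martingale and Gronwall argument of the kind surveyed in [3]. Norms in the plane are Euclidean.

### B.1 A planar flow

Let $\varepsilon=1/168$ and $\zeta=\sqrt{43/42}>1$. For $\theta\in\mathbb R^2$, define
$$v(\theta)=\Big(\frac{20\theta_1+1}{21},\ \zeta^2\theta_2\Big),\qquad \Psi(\theta)=\frac{10\theta_1^2+\theta_1-11}{21}+\frac{\zeta^2\theta_2^2}2+\varepsilon(\theta_2-\theta_1+1).$$
The quadratic $\Psi$ is strongly convex and vanishes at the unit vectors $e_1$ and $e_2$. Its gradient $\nabla\Psi=v+\varepsilon(-1,1)$ has positive entries when $\theta\ge0$. Hence $\Gamma=\{\theta\ge0:\Psi(\theta)\le0\}$ lies in $[0,1]^2$. The set $\mathcal A=\{\theta\ge0:\Psi(\theta)=0\}$ is an arc from $e_1$ to $e_2$.

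Following the smoothing construction of [12], set
$$h(z)=\max_{\theta\in\Gamma}\ \langle\theta,z\rangle-\Psi(\theta).$$
This function is convex and nondecreasing in each variable. Its gradient is the maximizer and is $O(1)$-Lipschitz.

Let $z=\mu\nabla\Psi(\theta)$, with $\theta\in\mathcal A$ and $\mu\ge1$. For every $\theta'\in\Gamma$,
$$\langle\theta',z\rangle-\Psi(\theta')\le\langle\theta',z\rangle-\mu\Psi(\theta')\le\langle\theta,z\rangle .$$
Thus $\nabla h(z)=\theta$. Since $0\le\theta_1'\le1$ on $\Gamma$, it follows that $h(z)=z_k$ and $\nabla h(z)=e_k$ on the closure of the open set $O_k$, where
$$O_1=\{\mu\nabla\Psi(e_1)+se_1:\mu>1,s>0\},\qquad O_2=\{\mu\nabla\Psi(e_2)-se_1:\mu>1,s>0\}.$$

**Lemma 6.** *There are a point $z^0=\mu_0\nabla\Psi(e_1)$ with $\mu_0>1$, and times $0<\tau_1<\tau_2<\tau_3$, such that the solution of*
$$\dot z=-v(\nabla h(z)),\qquad z(0)=z^0,\tag{8}$$
*lies in $O_2$ on $[\tau_1,\tau_3]$ and satisfies $\frac d{d\tau}h(z)\le-c$ on $[0,\tau_3]$.*

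*Proof.* Consider the sector between the rays through $\nabla\Psi(e_1)$ and $\nabla\Psi(e_2)$. We have $\|\nabla\Psi\|\le2$ on $\Gamma$. So every point $z$ of the sector with $\|z\|\ge2$ equals $\mu\nabla\Psi(\theta)$ for some $\theta\in\mathcal A$ and $\mu\ge\|z\|/2\ge1$. There the polar angle has derivative
$$\frac{z_1\dot z_2-z_2\dot z_1}{\|z\|^2}=\frac{\mu\varepsilon(v_1+v_2)}{\|z\|^2}\ge\frac{\varepsilon\|v\|}{2\|z\|}\ge\frac\varepsilon2\Big|\frac d{d\tau}\ln\|z\|\Big| .$$
Thus $\|z\|$ changes by a factor of at most $e^{\pi/\varepsilon}$ in the sector. Also $\|v\|\ge1/21$. For large $\mu_0$, the solution therefore reaches a point $\mu_1\nabla\Psi(e_2)$ with $\mu_1>1$ in finite time.

We have $v(e_2)=a\nabla\Psi(e_2)+be_1$ with $a,b>0$. So the solution next moves in a straight line through $O_2$ for a positive time. Choose $\tau_1,\tau_2,\tau_3$ in this period. Throughout, $\theta=\nabla h(z)\in\mathcal A$ and $\frac d{d\tau}h(z)=-\langle\theta,v(\theta)\rangle\le-c$. ∎

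### B.2 The instance

We first fix a large integer $\Lambda$, then a large integer $Q$, and finally let $J\to\infty$. Constants in $O(\cdot)$ are absolute. The symbol $C_\Lambda$ denotes constants that depend only on $\Lambda$. Set
$$\ell=\Lambda^{2QJ},\quad m=\ell^{3/2},\quad n=8Jm,$$
$$\ell_j=\ell\Lambda^{-2j},\quad K_j=\Lambda\ell_j,\quad\gamma_j=\zeta^{j-1},\quad\sigma_j=\tfrac{21}{16}\gamma_j^2\ell_j,\quad k=\lceil\gamma_J^2\rceil .$$

There are $J$ groups of coordinates. Each has $m$ *up*, $m$ *down* and $6m$ *wall* coordinates. In group $j\ge2$, each of the three types is split evenly among $K_j$ cells. For a cell $\nu$, let $w_\nu$ be the sum of its up and wall coordinates minus the sum of its down coordinates. For every group, define the linear form
$$L_j=-\gamma_j\Big(\frac12\sum_{i\text{ up in }j}x^i+\sum_{i\text{ down in }j}x^i\Big).$$

Put $H_1=L_1$ and $c_1=-\frac{21}{16}km$. For $j<J$, define
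$$Z_j=z^0+\frac{(H_j-c_j,\ L_{j+1})}{\sigma_j},\qquad H_{j+1}=\sigma_jh(Z_j),\qquad c_{j+1}=\sigma_jh(z(\tau_2)).$$
The objective is
$$f=H_J+\frac{L_1}{20}+\frac12\sum_\nu w_\nu^2 .$$
Let $B=16k$. Wall coordinates lie in $[0,B]$, the others lie in $[-B,B]$, and $x_0=0$.

The function $f$ is convex, because $h$ is convex and nondecreasing. The weights
$$\omega_j\overset{\rm def}{=}\frac{\partial H_J}{\partial L_j}=\partial_2h(Z_{j-1})\prod_{l=j}^{J-1}\partial_1h(Z_l)\tag{9}$$
lie in $[0,1]$, where the first factor is omitted for $j=1$.

Each $Z_l$ is an $O(\sqrt J/\ell_J)$-Lipschitz function of $(L_1,\dots,L_J)$. By (9), the gradient of $H_J$ in these variables is $O(J^2/\ell_J)$-Lipschitz. Hence $f$ is $M$-smooth for
$$M=\sum_\nu\nabla w_\nu\nabla w_\nu^\top+O(J^2/\ell_J)\sum_j\nabla L_j\nabla L_j^\top .$$
Increasing diagonal entries if necessary, we arrange that $M_{ii}=1+\eta$ for all $i$, where $\eta=O(J^2\gamma_J^2/\ell_J)\le1$.

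### B.3 Mean dynamics

Until the end of B.4, we keep only the constraints that wall coordinates are nonnegative. Measure time by $s=t/(8J)$. In each group, the up, down and wall coordinates are then drawn at rates 1, 1 and 6.

Call a step *ideal* if it uses step size 1 and treats a drawn wall coordinate as being at zero. In group $j\ge2$, an ideal up, down or wall step replaces $w_\nu$ by $\omega_j\gamma_j/2$, by $-\omega_j\gamma_j$, or by $\max(w_\nu,0)$, respectively. Define
$$P_j=\gamma_j\sum_{\nu\text{ in }j}\max(w_\nu,0),\qquad N_j=\gamma_j\sum_{\nu\text{ in }j}\max(-w_\nu,0).$$
The expected rates of change under ideal steps form a closed system. For group 1 it reads $\dot L_1=-\frac54\omega_1-\frac1{16}$, and for $j\ge2$,
$$\dot L_j=-\frac54\omega_j\gamma_j^2-\frac{P_j-N_j}{2K_j},\qquad\dot P_j=\frac{\omega_j\gamma_j^2}2-\frac{2P_j}{K_j},\qquad\dot N_j=\omega_j\gamma_j^2-\frac{8N_j}{K_j}.\tag{10}$$

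Consider its unique solution starting at zero. It satisfies $0\le P_j\le K_j\gamma_j^2/4$ and $0\le N_j\le K_j\gamma_j^2/8$. All derivatives in group $j$ are therefore $O(\gamma_j^2)$. Moreover,
$$\frac d{ds}\Big(L_j-\frac{P_j}4+\frac{N_j}{16}\Big)=-\frac{21}{16}\omega_j\gamma_j^2 .\tag{11}$$

As long as $H_j\ge c_j$ and the groups above $j$ are zero, we have $Z_l\in z^0+\mathbb R_+e_1$ for every $l\ge j$. This follows by induction from
$$H_{l+1}\ge\sigma_lh(z^0)\ge c_{l+1}+c\sigma_l .\tag{12}$$
Those groups then have zero weight and remain at zero.

**Lemma 7.** *If $\Lambda$ is large enough, there are times $s_1=km<s_2<\dots<s_J$ with $s_{j+1}-s_j=(\tau_2+O(1/\Lambda))\ell_j$ and the following properties.*

(i) *The time $s_j$ is the first at which $H_j=c_j$.*

(ii) *On $[s_j,s_{j+1}]$, we have $Z_j(s)=z((s-s_j)/\ell_j)+O(1/\Lambda)$.*

(iii) *At time $s_j$, for $j\ge2$, we have $\big|\frac{P_j-N_j}{2K_j}-\frac{\gamma_j^2}{16}\big|\le\gamma_j^2/\Lambda$.*

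*Proof.* Initially $\omega_1=1$ and $L_1=-\frac{21}{16}s$, which gives (i) for $j=1$.

Suppose the claims hold up to time $s_j$, so that $Z_j(s_j)=z^0$. Consider $s=s_j+\tau\ell_j$ with $\tau\le\tau_3$, until $H_{j+1}$ first equals $c_{j+1}$.

If $j\ge2$, then $Z_{j-1}$ starts within $O(1/\Lambda)$ of $z(\tau_2)$. It moves by $O(\ell_j/\ell_{j-1})=O(\Lambda^{-2})$, since $\sum_{i\le j}\gamma_i^2=O(\gamma_j^2)$. So it stays in $O_2$. For every $j$, it follows that $H_j-L_j$ is constant, that $(\omega_j,\omega_{j+1})=\nabla h(Z_j)$, and that all other weights vanish.

If $j\ge2$, the quantity $(P_j-N_j)/K_j$ changes by $O(\gamma_j^2\ell_j/K_j)=O(\gamma_j^2/\Lambda)$. By (iii) and (10), or directly when $j=1$,
$$\dot L_j=-\tfrac{21}{16}\gamma_j^2\Big(\frac{20\omega_j+1}{21}+O(1/\Lambda)\Big).$$
For group $j+1$, we use (11) together with $P_{j+1},N_{j+1}=O(\sigma_j/\Lambda)$. In the time variable $\tau$, the two estimates give
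$$Z_j(\tau)=z^0-\int_0^\tau v(\nabla h(Z_j))\,d\tau'+O(1/\Lambda).$$
Gronwall's inequality and (8) yield (ii). Since $h(z(\tau))$ decreases at rate at least $c$, the level $c_{j+1}$ is first reached at $\tau=\tau_2+O(1/\Lambda)$. This defines $s_{j+1}$.

From $\tau_1$ until that time, $Z_j\in O_2$, so $\omega_{j+1}=1$. This period has length at least $c\ell_j=c\Lambda K_{j+1}$. By (10), the ratios $P_{j+1}/(K_{j+1}\gamma_{j+1}^2)$ and $N_{j+1}/(K_{j+1}\gamma_{j+1}^2)$ end within $e^{-c\Lambda}$ of $1/4$ and $1/8$. This proves (iii) with the same bound $1/\Lambda$, so the constants do not grow with $j$. ∎

### B.4 The algorithm follows the mean dynamics

Let $T=\lfloor8Js_J\rfloor$, so that $kn\le T\le(k+1)n$. Cut $[0,s_J]$ at the points $s_j-\ell_j$ for $1\le j<J$, and call the resulting intervals $I_0,\dots,I_{J-1}$. For $j\ge1$, the interval $I_j$ has length $O(\ell_j)$. Only $O(J\ell)\le n$ steps occur after $I_0$.

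**Margins.** On $I_j$, the mean solution has $Z_{j-1}\in O_2$ if $j\ge2$, and $Z_l\in O_1$ for all $l>j$. Each is at distance at least $c$ from the boundary.

- For $Z_{j-1}$, this holds because it stays within $O(1/\Lambda)$ of $z(\tau_2)$.
- For $l\ge j+2$, it follows from (12).
- For $l=j+1$, it suffices that $H_{j+1}-c_{j+1}\ge c\sigma_{j+1}$. This is immediate on $I_0$. For $j\ge1$ and $s\le s_j+\tau_1\ell_j$, it follows from (12) and Lemma 7(ii). Afterwards, $H_{j+1}$ decreases at rate at least $\gamma_{j+1}^2$ by (10), and at least $\ell_{j+1}$ time remains before $s_{j+1}$.

Let $e(s)$ be the maximum difference between the variables $L_j,P_j,N_j$ of the algorithm at step $\lfloor8Js\rfloor$ and those of the mean solution. Stop when $e$ first exceeds $\ell_J/J^2$. Before then, each $Z_l$ differs from its mean counterpart by $O(1/J)$, so the memberships above also hold for the algorithm.

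On $I_j$, groups above $j+1$ therefore remain exactly zero in both processes. For $j\ge1$, the only nonzero weights in either process are $\nabla h(Z_j)$, and $H_j-L_j$ is the same constant in both. The two ideal drifts thus agree on $I_0$ and differ by at most $C_\Lambda e(s)/\ell_j$ on $I_j$.

**Errors.** Every actual step in a cell of group $j$ moves $w_\nu$ toward a point of $[-\gamma_j,\gamma_j]$ without overshooting. Hence $|w_\nu|\le\gamma_j$, and all state increments are $O(\gamma_J^2)$. Apart from rounding time, which contributes $O(\gamma_J^2)$, there are three sources of error.

1. The step size is $1/(1+\eta)$ rather than 1. This contributes $O(T\eta\gamma_J^2)\le C_\Lambda^J\ell^{1/2}$ in total.
2. A drawn wall coordinate may already have moved. Walls move only after $I_0$, so this has conditional probability $O(J\ell/n)$ at each of $O(J\ell)$ steps. The total drift error is $O(J^2\ell^2\gamma_J^2/n)\le C_\Lambda^J\ell^{1/2}$.
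3. There are at most $3J$ martingale parts. By Doob's inequality, with probability at least $0.9$ they all remain $O(\gamma_J^2\sqrt{JT})\le C_\Lambda^J\ell^{3/4}$.

On this event, Gronwall's inequality costs a factor $C_\Lambda$ per interval. Up to and including the stopping time, we therefore have $e\le C_\Lambda^J\ell^{3/4}$.

Since $\ell^{1/4}=\Lambda^{QJ/2}$, we can fix $Q$ so that this bound is smaller than $\ell_J/J^2$. Then stopping does not occur. In particular, at step $T$ the algorithm has $Z_{J-1}\in O_2$ and $\omega_J=1$.

**The box.** With $\Lambda$ and $Q$ fixed, $J=\Theta(\log n)$ and $\gamma_J\ge n^c$. By Chernoff and union bounds, with probability at least $0.9$ every coordinate is drawn at most $4k$ times in total and at most $\gamma_J$ times after $I_0$.

Steps in group 1 have size at most 2. Steps in the other groups have size at most $2\gamma_J$, and on the event above they occur only after $I_0$. On the intersection of the two events, every coordinate therefore stays within $8k=B/2$ of zero. This intersection has probability at least $0.8$, and on it, restoring the box changes no iterate.

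### B.5 The gap

On this event, the partial derivatives at $x_T$ of an up and a down coordinate in a cell $\nu$ of group $J$ are $w_\nu-\gamma_J/2$ and $-w_\nu-\gamma_J$. Their absolute values sum to at least $\frac32\gamma_J$.

The gap is a sum of nonnegative terms over coordinates. Each up or down coordinate contributes at least $\frac B2|\nabla_if(x_T)|$. Summing over the $m$ pairs in group $J$,
$$\mathbb E\,\mathrm{Gap}(x_T)\ge0.8\cdot\tfrac34Bm\gamma_J\ge c\,nB\,\gamma_J/J .$$

The diameter of the box satisfies $nB^2\le D^2\le8nB^2$. Hence $nD^2/T\le D^2/k\le128nB$. The ratio of the expected gap to $nD^2/T$ is therefore at least $c\gamma_J/J$, which is at least a fixed positive power of $n$.

Finally, $T\ge kn\ge n^{1+c}$, and
$$F(0)-F^\star\le\mathrm{Gap}(0)\le B\|\nabla f(0)\|_1\le2mB\le D^2 .$$
This proves Theorem 4. ∎
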